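\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathcal R}
\newcommand{\Oo}{\mathcal O}
\newcommand{\Cc}{\mathscr C}
\newcommand{\LH}{\mathrm{LH}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A maximum principle for calm state-constrained control problems governed by Leray--Hopf solutions of the 3-D Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a maximum principle in normal form for the 3-D Navier--Stokes equations with a convex state constraint $y(t)\in K$. The time interval is arbitrary, the optimal state is a possibly singular Leray--Hopf solution, and the control may act on an arbitrarily small subdomain. We assume that the given force belongs to $L^q(0,T;L^2)$ with $q>4$, that the controls are either bounded or unconstrained with quadratic cost and a smooth cut-off, and that the optimal pair is calm. For distributed controls and norm constraints, calmness holds for almost all values of the bounds. The maximum condition holds at almost every time. The adjoint equation and the complementarity condition hold on the open set of regular times. For time-independent data, the Hamiltonian has the same constant value on all intervals of regularity.
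\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^3$ be a bounded connected open set with smooth boundary, let $T,\nu>0$ be arbitrary, and put $Q=\Omega\times(0,T)$. Our subject is the problem
\[
(\mathbf P)\qquad \text{Minimize}\quad J(y,u)=\frac12\int_0^T\!\!\int_\Omega|\Cc y-y_d|^2\,dx\,dt+\int_0^Th(u(t))\,dt
\]
over the solutions of
\begin{equation}\label{NS0}
\begin{cases}
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=Du+f,\quad \dv y=0&\text{in }Q,\\
y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0
\end{cases}
\end{equation}
that satisfy the state constraint
\begin{equation}\label{SC}
y(t)\in K\quad\text{for a.e. }t\in(0,T).
\end{equation}
The control $u$ belongs to $L^2(0,T;U)$, where $U$ is a separable Hilbert space. The convex function $h$ may take the value $+\infty$, so control constraints are included. Typical choices of $\Cc$ are the identity and the curl.

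We use the usual spaces $H\subset L^2(\Omega)^3$ and $V\subset H^1_0(\Omega)^3$ of solenoidal fields, with norms $|y|=\|y\|_{L^2}$ and $\|y\|=\|\nabla y\|_{L^2}$. Scalar products and dualities are written $\ip\cdot\cdot$. Let $P$ be the orthogonal projection onto $H$, let $A$ be the Stokes operator, and set
\[
B(y,z)=P((y\cdot\nabla)z),\qquad By=B(y,y),\qquad B'(y)z=B(y,z)+B(z,y),
\]
\[
L_yz=z'+\nu Az+B'(y)z,\qquad W(a,b)=L^2(a,b;D(A))\cap H^1(a,b;H)\subset C([a,b];V).
\]
With $F=f+Du$, system \eqref{NS0} becomes
\begin{equation}\label{NS}
y'+\nu Ay+By=F,\qquad y(0)=y_0.
\end{equation}
A solution is \emph{strong} on $[a,b]$ if it belongs to $W(a,b)$. For $F\in L^2(0,T;H)$, let $\LH(F)$ be the set of Leray--Hopf solutions. These are the functions $y\in L^2(0,T;V)\cap C_w([0,T];H)$ that solve \eqref{NS} in $V'$ and satisfy
\begin{equation}\label{EI}
\mathcal E(y,F;s,t):=\tfrac12|y(t)|^2-\tfrac12|y(s)|^2+\int_s^t\big(\nu\|y\|^2-\ip Fy\big)\le0
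\end{equation}
for $s=0$ and almost every $s$, and for all $t\in[s,T]$. A pair $(y,u)$ is \emph{admissible} if $y\in\LH(f+Du)$ and \eqref{SC} holds. It is \emph{optimal} if it has finite cost and minimizes $J$ among admissible pairs.

The closest earlier work is that of Liu \cite{Liu}, who proved the existence of optimal pairs among weak solutions and a maximum principle among strong solutions. In 3-D that maximum principle requires bounded controls, and $T$ must be so small that all of them produce strong solutions. It also requires a linearized Slater condition in $H$ or in $V$. The other 3-D results known to us likewise linearize at a regular state. Either the problem is posed for strong solutions, as in Wang \cite{Wang} and Kien, R\"osch and Wachsmuth \cite{KRW}, or regularity is enforced through the formulation of the problem, as in Fursikov \cite{Fur} and Casas and Chrysafinos \cite{CC}. Recent papers on constraints that are pointwise in time treat the Stokes system \cite{LVW} or plane flows \cite{Moh}. The blow-up with smooth forcing announced by OpenAI, for which see Lei and Ren \cite{LR}, makes regularity of the optimal state a real restriction (Remark \ref{rem:blow}). Our proofs do not use that result.

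We prove a maximum principle in the Leray--Hopf class, where optimal pairs exist for every $T$ whenever the problem is feasible. The results go beyond \cite{Liu} in three ways.
\begin{enumerate}
\item The optimal state may have singular times, even when the control is constrained and supported in a small set (Theorem \ref{T2}). We assume the constraint qualification called calmness. If there are singular times, we also assume hypothesis (iv) of Section 3, on the time integrability of $f$ and the form of the control.
\item The multipliers on different intervals of regularity are linked (Theorem \ref{T3}). If $f$ is time-independent and $y_d$ is $H^1$ in time, the Hamiltonian is absolutely continuous on all of $[0,T]$. For unconstrained controls with quadratic cost and a smooth cut-off, the adjoint equation holds through the singular times inside the control region.
\item For strong optimal states, calmness follows from the Slater condition. For distributed controls and norm constraints, it holds at almost all levels of the constraints with no Slater condition and no regularity (Theorem \ref{T4}).
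\end{enumerate}
Outside the control region we claim no bound on the adjoint state near a singular time.

No estimate is available that carries the adjoint state backward through a singular time. We therefore estimate it from its values on a small open set, by steering each variation of the state back to zero before the next singular time. The tool for this is the Carleman inequality of Fern\'andez-Cara, Guerrero, Imanuvilov and Puel \cite{FGIP}. That inequality needs a bounded velocity, which $L^2$ controls do not provide. Lemma \ref{L3} shows that the unbounded part of the velocity can be compensated by the control.

Several other ideas are borrowed. Penalizing the state equation is the method of Lions \cite{Lio}, and centering the penalty at a given optimal pair follows Barbu \cite{Bar}. Calmness and its validity at almost every level are due to Clarke \cite{Cla}; Bonnans and Casas \cite{BC} used them for state-constrained elliptic problems. Observation in $L^1$ was used for the heat equation in \cite{FZ}.

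Section 2 treats existence. Section 3 states and proves the maximum principle, and Section 4 gives examples. The standing hypotheses are:
\begin{itemize}
\item[(i)] $E$ is either $H$ or $V$, and $K\subset E$ is nonempty, closed and convex. We write $d(y)=\operatorname{dist}_E(y,K)$.
\item[(ii)] $y_0\in H$, $f\in L^2(0,T;H)$, $D\in L(U,H)$, $\Cc\in L(V,L^2(\Omega)^3)$ and $y_d\in L^2(Q)^3$.
\item[(iii)] $h:U\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $h(u)\ge\alpha|u|_U^2-C$ for some $\alpha>0$.
\end{itemize}
When $E=H$, weak continuity shows that \eqref{SC} holds for every $t\in[0,T]$.

The Agmon and Sobolev inequalities give
\begin{equation}\label{B}
\|\xi\|_{L^\infty}\le C\|\xi\|^{1/2}|A\xi|^{1/2},\qquad
|(\xi\cdot\nabla)z|+|(z\cdot\nabla)\xi|\le C\|\xi\|^{1/2}|A\xi|^{1/2}\|z\|.
\end{equation}
We shall use the following standard facts (see \cite{Soh,Tem}).
\begin{itemize}
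\item[(F1)] If $F_n\rightharpoonup F$ in $L^2(0,T;H)$ and $y_n\in\LH(F_n)$, then a subsequence converges to some $y\in\LH(F)$, weakly in $L^2(0,T;V)$, strongly in $L^2(0,T;H)$, and in $C_w([0,T];H)$.
\item[(F2)] Let $y\in\LH(F)$ and $s<T$. Suppose that $y(s)\in V$ and that \eqref{EI} holds from $s$. Then the strong solution starting from $y(s)$ exists locally, and it equals $y$ as long as it exists.
\item[(F3)] Let $y\in W(a,b)$. The map $z\mapsto(L_yz,z(a))$ is an isomorphism from $W(a,b)$ onto $L^2(a,b;H)\times V$. If $z(a)=0$, then
\begin{equation}\label{lin}
\|z\|_{C([a,b];Y)}+\|z\|_{L^2(a,b;V)}\le C\|L_yz\|_{L^1(a,b;Y)}\qquad(Y=H\text{ or }V).
\end{equation}
All bounds are uniform for $y$ in bounded subsets of $W(a,b)$.
\item[(F4)] The set of data $(F,y(a))\in L^2(a,b;H)\times V$ that have a strong solution on $[a,b]$ is open, and the solution depends smoothly on the data in $W(a,b)$.
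\end{itemize}
The estimates in (F3) come from multiplying by $z$ or $Az$ and using \eqref{B} and Gronwall's lemma. Fact (F4) follows from (F3) and the inverse function theorem.

\begin{definition}
A time $t\in[0,T]$ is \emph{regular} for $y\in\LH(F)$ if $y$ is strong on a neighbourhood of $t$ relative to $[0,T]$. We denote the set of regular times by $\R(y)$, and its complement in $[0,T]$ by $\Sigma(y)$. The dual of $C([0,T];E)$ is the space $M([0,T];E')$ of $E'$-valued measures of finite variation.
\end{definition}

By continuity, \eqref{EI} holds from every $s\in\R(y)$.

\section{Existence results}

The next theorem is classical in substance. Its first assertion is \cite[Theorem 1]{Liu} adapted to the Leray--Hopf class, and its second goes back to Leray \cite{Ler}.

\begin{theorem}\label{T1}
If some admissible pair has finite cost, then $(\mathbf P)$ has an optimal pair. For every Leray--Hopf solution $y$, the set $\Sigma(y)$ is compact and has measure zero.
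\end{theorem}

\begin{proof}
By (iii), the controls of a minimizing sequence are bounded in $L^2(0,T;U)$. By (F1), a subsequence converges weakly in $L^2(0,T;V\times U)$ to a pair $(y,u)$ with $y\in\LH(f+Du)$. In that space \eqref{SC} defines a closed convex set, and $J$ is convex and lower semicontinuous. So $(y,u)$ is optimal.

The set $\R(y)$ is relatively open by definition. By (F2), almost every point of $\Sigma(y)$ is the left endpoint of a component of $\R(y)$, and there are only countably many components.
\end{proof}

\begin{remark}\label{rem:blow}
Rescale the compactly supported solution of \cite[Corollary 1.3]{LR} so that it has viscosity $\nu$, is supported in $\Omega$, and becomes unbounded at a time $t_1<T$. Let $f$ be the projection of its smooth force, let $y_0=0$, and take $y^*\in\LH(f)$. Then $t_1\in\Sigma(y^*)$, by (F2) and Lemma \ref{L3} below with $\chi=0$. For $\Cc=I$, $y_d=y^*$, $h(u)=|u|_U^2$ and $K$ a large ball of $H$, the only optimal pair is $(y^*,0)$.
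\end{remark}

\section{The maximum principle}

Fix an optimal pair $x^*=(y^*,u^*)$. Write
\[
\R=\R(y^*),\qquad\Sigma=\Sigma(y^*),\qquad J^*=J(y^*,u^*),\qquad X=L^2(0,T;V\times U).
\]
Fix also a nonempty open set $\Oo\subset\Omega$, which in applications lies in the control region. Put $Q_\Oo=\Oo\times(0,T)$. Fields on $Q_\Oo$ are extended by zero.

\begin{definition}
Let $\ve\ge0$. A triple $(y,u,v)$, with $v\in L^\infty(Q_\Oo)^3$, is \emph{$\ve$-admissible} if
\[
y\in\LH(f+Du+Pv),\qquad\|v\|_{L^\infty}\le\ve,\qquad d(y(t))\le\ve\ \text{ for a.e. }t.
\]
The pair $x^*$ is \emph{calm} if there are $\Lambda,\delta>0$ such that
\begin{equation}\label{calm}
J(y,u)\ge J^*-\Lambda\ve
\end{equation}
for all $\ve\in[0,\delta]$ and all $\ve$-admissible triples with $\|(y,u)-x^*\|_X\le\delta$.
\end{definition}

In the presence of singular times we need one more hypothesis.
\begin{itemize}
\item[(iv)] For some $q>4$ we have $f\in L^q(0,T;H)$, and one of the following holds:
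\begin{itemize}
\item[(a)] $h(u)\ge\alpha|Du|^q-C$ for all $u\in U$, with some $\alpha>0$;
\item[(b)] $U=L^2(\Omega)^3$, $Du=P(\chi u)$ with $\chi\in C_c^\infty(\Omega)\setminus\{0\}$ or $\chi\equiv1$, and $h(u)\le C(1+|u|^2)$.
\end{itemize}
\end{itemize}
Condition (a) holds whenever $D(\operatorname{dom}h)$ is bounded in $H$, which is the 3-D assumption (3.2) of \cite{Liu}. Condition (b) covers the usual quadratic cost.

Let $\mathcal Z$ be the space of all $z\in W(0,T)$ that satisfy $z(0)=0$ and vanish outside a compact subset of $\R$.

\begin{theorem}\label{T2}
Assume {\rm(i)--(iii)}, and let $(y^*,u^*)$ be a calm optimal pair. If $\Sigma\ne\emptyset$, assume also {\rm(iv)}. Then there exist
\[
p\in L^2_{\rm loc}(\R;H)\cap L^\infty_{\rm loc}(\R;E')\quad\text{with }p|_{Q_\Oo}\in L^1(Q_\Oo)^3,\qquad\omega\in M([0,T];E'),
\]
such that
\begin{equation}\label{max}
D^*p(t)\in\partial h(u^*(t))\quad\text{for a.e. }t\in(0,T),
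\end{equation}
\begin{equation}\label{adj}
\int_0^T\ip p{L_{y^*}z}\,dt+\int_0^T\ip{\Cc y^*-y_d}{\Cc z}\,dt+\int_{[0,T]}\ip{d\omega}z=0\quad\text{for all }z\in\mathcal Z,
\end{equation}
and
\begin{equation}\label{comp}
\int_{\R}\theta\,\ip{d\omega}{y^*-x}\ge0
\end{equation}
for all nonnegative $\theta\in C_c(\R)$ and all $x\in C([0,T];E)$ with values in $K$.
\end{theorem}

Identity \eqref{adj} is the weak form of
\[
p'=\nu Ap+B'(y^*)^*p+\Cc^*(\Cc y^*-y_d)+\omega\quad\text{on }\R,
\]
together with the terminal condition $p(T+)=0$ when $T\in\R$. By \eqref{max}, the Hamiltonian
\[
\mathcal H(t)=\sup_{u\in U}\big\{\ip{p(t)}{f(t)+Du-\nu Ay^*(t)-By^*(t)}-h(u)\big\}-\tfrac12|\Cc y^*(t)-y_d(t)|^2
\]
attains its supremum at $u^*(t)$ for almost every $t$. The next theorem gives conditions that pass through the singular times.

\begin{theorem}\label{T3}
Under the hypotheses of Theorem \ref{T2}, the pair $(p,\omega)$ can be chosen with the following further properties.
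\begin{itemize}
\item[\rm(a)] If $f$ is independent of time and $y_d\in H^1(0,T;L^2(\Omega)^3)$, there is a single constant $\mathcal H_0$ such that
\[
\mathcal H(t)=\mathcal H_0+\int_0^t\ip{\Cc y^*-y_d}{y_d'}\,ds\quad\text{for a.e. }t\in(0,T).
\]
\item[\rm(b)] If {\rm(iv)(b)} holds, then $\chi p\in L^2(Q)^3$. Moreover, \eqref{adj} holds for every $z\in C^1([0,T];D(A))$ with $z(0)=0$ that vanishes on $\{|\chi|<c\}\times[0,T]$ for some $c>0$.
\end{itemize}
\end{theorem}

The third result says when calmness holds.

\begin{theorem}\label{T4}
\begin{itemize}
\item[\rm(a)] Let $\Sigma=\emptyset$. Suppose that there is $\tilde u\in L^2(0,T;U)$, with $h(\tilde u)\in L^1(0,T)$, such that the solution of
\[
L_{y^*}\tilde z=By^*+D\tilde u+f,\qquad\tilde z(0)=y_0,
\]
satisfies $\tilde z(t)\in\operatorname{int}_EK$ for all $t\in[0,T]$. Then $(y^*,u^*)$ is calm.
\item[\rm(b)] Let $U=L^2(\Omega)^3$ and $Du=P(\chi u)$, where $\chi\in L^\infty(\Omega)$ and $|\chi|\ge c>0$ on $\Oo$. Let $h_0$ be convex with $0\le h_0(u)\le C(1+|u|^2)$, let $\gamma:E\to\mathbb R$ be convex and Lipschitz, and let $2\le\sigma\le\infty$. Take
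\[
K=\{\gamma\le\rho\},\qquad h(u)=\begin{cases}h_0(u)&\text{if }\|u\|_{L^\sigma(\Omega)}\le r,\\+\infty&\text{otherwise.}\end{cases}
\]
With the other data fixed, for almost every $(r,\rho)\in(0,\infty)\times\mathbb R$ every optimal pair is calm.
\item[\rm(c)] In the setting of {\rm(b)}, take instead $h=h_0$, and assume {\rm(iii)}. Then for almost every $\rho$ every optimal pair is calm. If $K=E$, every optimal pair is calm.
\end{itemize}
\end{theorem}

\begin{remark}
The condition in (a) is the Slater condition of \cite{Liu} in the form used in the proofs there, that is, with a uniform interior radius and a control $\tilde u$ of finite cost. When $\Sigma=\emptyset$, Duhamel's formula turns \eqref{adj} into the mild adjoint equation of \cite{Liu}, and one can take $\theta=1$ in \eqref{comp}. With this reading of the Slater condition, Theorems \ref{T2} and \ref{T4}(a) contain the 3-D cases of \cite[Theorems 2 and 3]{Liu}. The hypothesis $D\in L(U,V)$, made there for $E=V$, is not needed.
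\end{remark}

We begin with two kinds of variation that preserve the Leray--Hopf class.

\begin{lemma}\label{L1}
Let $y\in\LH(F)$.
\begin{itemize}
\item[\rm(a)] If $z\in C^1([0,T];D(A))$ and $z(0)=0$, then $y+z\in\LH(F+L_yz+Bz)$.
\item[\rm(b)] Let $\tau$ be a smooth increasing diffeomorphism of $[0,T]$ that maps $\supp(\tau'-1)$ into $\R(y)$. Then $y\circ\tau\in\LH\big(F\circ\tau+(\tau'-1)\,y'\circ\tau\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
In both cases the new force $\tilde F$ belongs to $L^2(0,T;H)$; in (a) this follows from \eqref{B}. The equation is immediate, so only \eqref{EI} has to be checked.

(a) Testing the equation for $y$ with $z$ gives
\[
\frac d{dt}\Big(\ip yz+\tfrac12|z|^2\Big)=\ip{z'}{y+z}+\ip Fz-\nu\ip{Ay}z-\ip{By}z.
\]
Since $\ip{B(y+z)}{y+z}=\ip{By}y=0$, we also have
\[
\ip{\tilde F}{y+z}-\ip Fy=\ip{z'}{y+z}+\ip Fz+\nu\ip{Az}{y+z}-\ip{By}z.
\]
The second right-hand side exceeds the first by $\nu\|y+z\|^2-\nu\|y\|^2$. Hence $\mathcal E(y+z,\tilde F;s,t)=\mathcal E(y,F;s,t)$.

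(b) Almost everywhere on $\R(y)$ we have $\ip{y'}y=\ip Fy-\nu\|y\|^2$. Therefore
\[
\nu\|y\circ\tau\|^2-\ip{\tilde F}{y\circ\tau}=\tau'\,\big(\nu\|y\|^2-\ip Fy\big)\circ\tau,
\]
and so $\mathcal E(y\circ\tau,\tilde F;s,t)=\mathcal E(y,F;\tau(s),\tau(t))$.
\end{proof}

We now define the approximating problems. Let $\Lambda,\delta$ be as in \eqref{calm}. Choose $\hat x_n=(\hat y_n,\hat u_n)\in C^1([0,T];V\times U)$ and $\kappa_n\in(0,1]$ with
\begin{equation}\label{hat}
\|\hat x_n-x^*\|_X\le1/n,\qquad\kappa_n\|\hat x_n'\|_X\le1.
\end{equation}
Let $\mathscr P$ be the set of all $(y,u,v,g,\ve)$ such that $g\in L^2(0,T;H)$ and
\[
y\in\LH(f+Du+Pv+g),\qquad\|v\|_{L^\infty(Q_\Oo)}\le\ve\le\delta,\qquad\|(y,u)-x^*\|_X\le\delta.
\]
For $N\ge1$ put
\[
R_{n,N}=\ve+\frac{\kappa_n}2\|(y,u)-\hat x_n\|_X^2+\frac N2\int_0^T\big(|g|^2+(d(y)-\ve)_+^2\big)\,dt,
\]
and consider the problem
\[
(\mathbf P_{n,N})\qquad\text{Minimize }J(y,u)+\Lambda\ve+R_{n,N}\text{ over }\mathscr P.
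\]

\begin{lemma}\label{L2}
For each $n$ there are $N_n\ge n$ and a solution $(y_n,u_n,v_n,g_n,\ve_n)$ of $(\mathbf P_{n,N_n})$ at which $R_{n,N_n}\le\kappa_n/n^2$. In particular,
\begin{equation}\label{conv}
(y_n,u_n)\to x^*\text{ in }X,\qquad\ve_n\to0,\qquad N_n\int_0^T\big(|g_n|^2+(d(y_n)-\ve_n)_+^2\big)\,dt\to0.
\end{equation}
\end{lemma}

\begin{proof}
The cost is convex, lower semicontinuous and bounded below, and its sublevel sets in $\mathscr P$ are bounded. So (F1) gives a minimizer for each $N$. Comparison with $(y^*,u^*,0,0,0)$ shows that the minimum is at most $J^*+\kappa_n/(2n^2)$.

Fix $n$ and let $N\to\infty$. Along the minimizers, $g$ and $(d(y)-\ve)_+$ tend to zero in $L^2$. By (F1) and weak lower semicontinuity, there is a subsequence on which $\ve\to\bar\ve$ and $(y,u,v)$ converges weakly to an $\bar\ve$-admissible triple within distance $\delta$ of $x^*$. Calmness gives $\liminf(J(y,u)+\Lambda\ve)\ge J^*$. Thus $\limsup R_{n,N}\le\kappa_n/(2n^2)$ on this subsequence, and any large enough $N$ in it will do.
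\end{proof}

The next two lemmas concern strong solutions. Their constants depend on the solution and its data only through the bound $M$.

\begin{lemma}\label{L3}
Let $a<c<b$ and $q>4$. Let $\chi\in C_c^\infty(\Omega)$, possibly zero, or let $\chi\equiv1$. Suppose that
\[
y'+\nu Ay+By=F+P(\chi u),\qquad\|y\|_{W(a,b)}+\|F\|_{L^q(a,b;H)}+\|u\|_{L^2(\Omega\times(a,b))}\le M.
\]
Then $y=\bar y+\eta$, where $|\eta|\le|\chi|m_0$ and $|\nabla\eta|\le|\chi|m_1$ pointwise a.e., and
\[
\|\bar y\|_{W(a,b)}+\|\bar y\|_{L^\infty(\Omega\times(c,b))}+\|m_0\|_{L^2(a,b;L^\infty)}+\|m_1\|_{L^2(a,b;L^3)}\le C.
\]
\end{lemma}

\begin{proof}
If $\chi\equiv1$, take $\bar y=0$. Now let $\chi\in C_c^\infty(\Omega)$. We abbreviate $L^r(a,b;Y)$ to $L^rY$.

\emph{Step 1: removing the response to the control.} Extend $u$ by zero to $\mathbb R^3$, and put $\Gamma=(1-\Delta)^{-1}u\in L^2H^2(\mathbb R^3)$. Solve $\Psi_t-\nu\Delta\Psi=\curl\Gamma$ in $\mathbb R^3$ with $\Psi(a)=0$. Then
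\begin{equation}\label{Psi}
\|\Psi\|_{L^2H^3}+\|\Psi\|_{L^\infty H^2}+\|\Psi_t\|_{L^2H^1}\le C.
\end{equation}
So $\eta_0=\curl(\chi\Psi)$ is bounded in $W(a,b)$. Since $\curl\curl\Gamma=u-\Gamma+\nabla\dv\Gamma$, we have
\[
(\partial_t-\nu\Delta)\eta_0=\chi u+\nabla(\chi\dv\Gamma)+G,
\]
\[
G=-\chi\Gamma-(\dv\Gamma)\nabla\chi+\nabla\chi\times\curl\Gamma-\nu\curl\big(2(\nabla\chi\cdot\nabla)\Psi+\Psi\Delta\chi\big).
\]
The field $G$ is bounded in $L^2H^1\subset L^2L^6$, and
\begin{equation}\label{Duh}
y(t)-\eta_0(t)=e^{-\nu(t-a)A}y(a)+\int_a^te^{-\nu(t-s)A}(F-PG-By)\,ds.
\end{equation}
The Stokes semigroup is analytic in $L^2$ and in $L^6$ \cite{Gig}. With the Gagliardo--Nirenberg inequality this gives
\[
\|e^{-\nu tA}P\xi\|_{L^\infty}\le Ct^{-3/4}|\xi|,\qquad\|e^{-\nu tA}P\xi\|_{L^\infty}\le Ct^{-1/4}\|\xi\|_{L^6}.
\]
As $q>4$, the contributions of $y(a)$, $F$ and $G$ to \eqref{Duh} are bounded in $L^\infty(\Omega\times(c,b))$.

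\emph{Step 2: the quadratic term.} Inequality \eqref{B} gives only $By\in L^4H$, so we decompose $y$. Let $y_j$ be its spectral projection onto the eigenvalues of $A$ in $[4^j,4^{j+1})$, and put
\[
c_j=2^j\|y_j\|_{L^\infty H}+4^j\|y_j\|_{L^2H}.
\]
Then $\sum c_j^2\le C\sum\|y_j\|_{W(a,b)}^2\le CM^2$. For $j\le k$, let $e_{jk}(s)=|B(y_j,y_k)|+|B(y_k,y_j)|$. By \eqref{B},
\[
\|e_{jk}\|_{L^\infty(a,b)}\le C2^{j/2}c_jc_k,\qquad\|e_{jk}\|_{L^2(a,b)}\le C2^{j/2-k}c_jc_k.
\]
Splitting the integral at $t-s=4^{-k}$, we get
\[
\int_a^t(t-s)^{-3/4}e_{jk}(s)\,ds\le C\big(2^{-k/2}\|e_{jk}\|_{L^\infty}+2^{k/2}\|e_{jk}\|_{L^2}\big)\le C2^{(j-k)/2}c_jc_k.
\]
The sum over $j\le k$ is at most $C\sum c_j^2$. Hence $y-\eta_0$ is bounded in $L^\infty(\Omega\times(c,b))$.

\emph{Step 3: making the remainder divisible by $\chi$.} Let $\Psi=\sum_{j\ge0}\Psi_j$ be an inhomogeneous Littlewood--Paley decomposition in $\mathbb R^3$. By \eqref{Psi},
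\begin{equation}\label{Psij}
2^{3j}\|\Psi_j\|_{L^2L^2}+2^{2j}\|\Psi_j\|_{L^\infty L^2}+2^j\|\partial_t\Psi_j\|_{L^2L^2}\le C.
\end{equation}
Take a smooth function $\vartheta$ with $\vartheta(s)=0$ for $|s|\le1$ and $\vartheta(s)=s$ for $|s|\ge2$. Put $\chi_j=2^{-j}\vartheta(2^j\chi)$. This function vanishes where $|\chi|\le2^{-j}$, and for $0\le k\le3$ we have
\[
|\nabla^k(\chi-\chi_j)|\le C2^{j(k-1)},\qquad|\nabla^k\chi_j|\le C2^{jk}|\chi|.
\]
Define $\eta=\sum_j\curl(\chi_j\Psi_j)$. By \eqref{Psij} and Bernstein's inequalities, the field $\curl((\chi-\chi_j)\Psi_j)$ has norm at most $C2^{-j}$ in $W(a,b)$ and at most $C2^{-j/2}$ in $L^\infty L^\infty$. So $\eta_0-\eta$ is bounded in both spaces, and $\bar y=y-\eta$ has the required bounds.

The pointwise inequalities hold with
\[
m_0=C\sum_j\big(2^j|\Psi_j|+|\nabla\Psi_j|\big),\qquad m_1=C\sum_j\big(4^j|\Psi_j|+2^j|\nabla\Psi_j|+|\nabla^2\Psi_j|\big).
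\]
By \eqref{Psij} and Bernstein's inequalities again, the $j$-th terms are $O(2^{-j/2})$ in $L^2L^\infty$ and in $L^2L^3$, respectively.
\end{proof}

\begin{lemma}\label{L4}
Under the hypotheses of Lemma \ref{L3}, for every $\xi\in V$ there are $z,v,w$, with $v$ vanishing outside $\Oo$, such that
\[
L_yz=P(v+\chi w)\ \text{ on }(c,b),\qquad z(c)=\xi,\qquad z(b)=0,
\]
\[
\|z\|_{W(c,b)}+\|v\|_{L^\infty(\Oo\times(c,b))}+\|w\|_{L^2(\Omega\times(c,b))}\le C\|\xi\|.
\]
\end{lemma}

\begin{proof}
Let $\bar y,\eta$ be given by Lemma \ref{L3}. We have $B'(\bar y)^*\varphi=-P((\nabla\varphi+\nabla\varphi^{\mathsf T})\bar y)$, so $|B'(\bar y)^*\varphi|\le C\|\varphi\|$ on $(c,b)$. Thus each $\varphi(b)\in V$ determines a solution $\varphi\in W(c,b)$ of
\begin{equation}\label{phi}
-\varphi'+\nu A\varphi+B'(\bar y)^*\varphi=0.
\end{equation}

We apply \cite[Theorem 1]{FGIP}, after rescaling time to make the viscosity one. That theorem holds for coefficients $\bar y\in L^\infty$ with $\bar y_t\in L^2(c,b;L^r)$, $r>6/5$; here $r=2$. We take the source term to be zero and bound the weight on the left-hand side by its minimum over $\overline\Omega$. The result is
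\[
\int_c^be^{-2sk_1\beta}|\varphi|^2dt\le C_{s,\lambda}\int_c^be^{-s(8k_2-6k_1)\beta}\beta^{16}\|\varphi\|_{L^2(\Oo)}^2dt.
\]
Here $\beta(t)=((t-c)(b-t))^{-4}$ and
\[
k_1=e^{5\lambda ml/4}-e^{\lambda ml},\qquad k_2=e^{5\lambda ml/4}-e^{\lambda(m+1)l},
\]
with fixed numbers $m>4$ and $l>0$. The inequality holds for all $s$ and $\lambda$ above thresholds that depend on $\bar y$ only through bounds for the two norms just mentioned.

Since $k_2/k_1\to1$ as $\lambda\to\infty$, we can fix admissible $s,\lambda$ with $8k_2-6k_1>\frac32k_1$. With $k=sk_1$ we obtain
\begin{equation}\label{Carl}
\int_c^be^{-2k\beta}|\varphi|^2dt\le C\int_c^be^{-3k\beta/2}\|\varphi\|_{L^2(\Oo)}^2dt.
\end{equation}
Put $\zeta=e^{-5k\beta/4}$ and $S=\sup_t\|\zeta(t)\varphi(t)\|$. The function $\zeta\varphi$ vanishes at $b$ and solves \eqref{phi} with right-hand side $-\zeta'\varphi$. Also $|\zeta'|\le Ce^{-k\beta}$ and $\|\varphi\|_{L^2(\Oo)}^2\le C\|\varphi\|^{6/5}\|\varphi\|_{L^1(\Oo)}^{4/5}$. The energy estimate in $V$, inequality \eqref{Carl} and H\"older's inequality now give
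\[
S^2\le C\int_c^b|\zeta'\varphi|^2dt\le C\int_c^b\|\zeta\varphi\|^{6/5}\|\varphi\|_{L^1(\Oo)}^{4/5}dt\le CS^{6/5}\|\varphi\|_{L^1(\Oo\times(c,b))}^{4/5}.
\]
Consequently
\[
|\varphi(c)|\le C\big|\varphi(\tfrac{c+b}2)\big|\le CS\le C\|\varphi\|_{L^1(\Oo\times(c,b))}.
\]

By the Hahn--Banach theorem there is $v\in L^\infty(\Oo\times(c,b))^3$, of norm at most $C|\xi|$, such that $\int_c^b\ip v\varphi\,dt=-\ip\xi{\varphi(c)}$ for all solutions of \eqref{phi}. Let $z$ solve $L_{\bar y}z=Pv$ with $z(c)=\xi$. Integration by parts gives $\ip{z(b)}{\varphi(b)}=0$ for all $\varphi(b)\in V$, so $z(b)=0$. By (F3), $\|z\|_{W(c,b)}\le C\|\xi\|$.

Finally, $(\eta\cdot\nabla)z+(z\cdot\nabla)\eta=\chi w$ for a field $w$ with $|w|\le C(m_0|\nabla z|+m_1|z|)$ pointwise. Hence $\|w\|_{L^2}\le C\|z\|_{C([c,b];V)}$ and $L_yz=P(v+\chi w)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
We use the minimizers of Lemma \ref{L2} and pass to subsequences without changing notation. Put $L_n=L_{y_n}$ and $F_n=f+Du_n+Pv_n+g_n$.

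\medskip\noindent\emph{Step 1: necessary conditions for the approximating problems.} Define
\[
p_n=N_ng_n,\qquad\ell_n=\Cc^*(\Cc y_n-y_d)+\kappa_nA(y_n-\hat y_n).
\]
By \eqref{conv}, $\ell_n\to\Cc^*(\Cc y^*-y_d)$ in $L^2(0,T;V')$.

The function $(d-\ve_n)_+$ is the distance in $E$ to the closed convex set $\{d\le\ve_n\}$. So $\frac{N_n}2(d-\ve_n)_+^2$ is convex, has a Lipschitz derivative, and vanishes on $K$. Let $\mu_n(t)\in E'$ be its derivative at $y_n(t)$. Then
\begin{equation}\label{mu}
\|\mu_n(t)\|_{E'}=N_n(d(y_n(t))-\ve_n)_+,\qquad\ip{\mu_n(t)}{y_n(t)-x}\ge0\quad\text{for all }x\in K.
\end{equation}

For large $n$, the two constraints in $\mathscr P$ that involve $\delta$ are inactive. We make three variations with a small parameter $s$.

First, replace $(u_n,g_n)$ by $(u_n+s(u-u_n),\,g_n-sD(u-u_n))$, where $s>0$ and $u$ has finite cost. The state does not change. By the convexity of $h$ and the arbitrariness of $u$,
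\begin{equation}\label{maxn}
D^*p_n-\kappa_n(u_n-\hat u_n)\in\partial h(u_n)\quad\text{a.e. in }(0,T).
\end{equation}
Under (iv)(b), the subgradients of $h$ at $u$ have norm at most $C(1+|u|)$, and $D^*p_n=\chi p_n$. In that case, therefore,
\begin{equation}\label{L2b}
\|\chi p_n\|_{L^2(Q)}\le C.
\end{equation}

Second, replace $(y_n,g_n)$ by $(y_n+sz,\,g_n+sL_nz+s^2Bz)$. Lemma \ref{L1}(a) allows this for both signs of $s$. We get
\begin{equation}\label{adjn}
\int_0^T\ip{p_n}{L_nz}\,dt+\int_0^T\ip{\ell_n+\mu_n}z\,dt=0
\end{equation}
for all $z\in C^1([0,T];D(A))$ with $z(0)=0$.

Third, replace $(v_n,g_n,\ve_n)$ by $(v_n+sv,\,g_n-sPv,\,\ve_n+s)$, where $s>0$ and $\|v\|_{L^\infty(Q_\Oo)}\le1$. This gives $\Lambda+1-\int_0^T\ip{p_n}v\,dt-\int_0^T\|\mu_n\|_{E'}dt\ge0$. Taking the supremum over $v$, we find
\begin{equation}\label{L1b}
\|p_n\|_{L^1(Q_\Oo)}+\|\mu_n\|_{L^1(0,T;E')}\le\Lambda+1.
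\end{equation}

\medskip\noindent\emph{Step 2: the approximate states on regular intervals.} We have $F_n\to f+Du^*$ in $L^2(0,T;H)$, and we may assume that $y_n(s)\to y^*(s)$ in $V$ for almost every $s$.

Let $[a,b]\subset\R$. If $a=0$, put $s=0$. Otherwise choose $s<a$ such that $[s,b]\subset\R$, the convergence in $V$ holds at $s$, and every $y_n$ satisfies \eqref{EI} from $s$. By (F4) and (F2), $y_n$ is strong on $[s,b]$ for large $n$, and
\begin{equation}\label{Wconv}
y_n\to y^*\quad\text{in }W(a,b).
\end{equation}
It follows that \eqref{adjn} holds for $z\in\mathcal Z$, once $n$ exceeds a number that depends only on the support of $z$. To see this, extend $z$ by zero to $t<0$ and mollify in time with kernels supported in $(0,\infty)$.

Let $\theta\in C^1([0,T])$ be supported in $[a,b]$. Given $G\in L^2(a,b;H)$, let $z$ solve $L_nz=G$ with $z(a)=0$. Testing \eqref{adjn} with $\theta z$ gives
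\begin{equation}\label{loc}
\int_a^b\theta\ip{p_n}G\,dt=-\int_a^b\theta'\ip{p_n}z\,dt-\int_a^b\theta\ip{\ell_n+\mu_n}z\,dt.
\end{equation}
Divide by $N_n$. By \eqref{conv} and \eqref{mu}, the functions $g_n$ and $(\ell_n+\mu_n)/N_n$ are bounded in $L^2(0,T;V')$. So \eqref{lin} yields $|\int_a^b\theta\ip{g_n}G\,dt|\le C\|G\|_{L^1(a,b;H)}$. Thus, on each compact subinterval of $\R$ and for large $n$,
\begin{equation}\label{gb}
g_n\text{ is bounded in }L^\infty(H).
\end{equation}

\medskip\noindent\emph{Step 3: the estimate for $p_n$.} Let $I$ be a component of $\R$, and let $[a,c]\subset I$ with $a<c$. If $T\in I$, we take $c=T$. For $G$ in the unit ball of $L^2(a,c;H)$, let $z$ solve $L_nz=G$ on $(a,c)$, with $z=0$ on $[0,a]$. By (F3) and \eqref{Wconv}, $\|z\|_{W(a,c)}\le C$.

If $T\in I$, then $z\in\mathcal Z$. In this case \eqref{adjn} and \eqref{L1b} give $|\int_a^c\ip{p_n}G\,dt|\le C$.

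If $T\notin I$, then $\Sigma\neq\emptyset$, so (iv) holds. Choose $b\in I$ with $b>c$. We apply Lemma \ref{L4} to $y_n$ with $\xi=z(c)$, as follows.
\begin{itemize}
\item Under (iv)(a), take $\chi=0$ and $F=F_n$. Here $Du_n$ is bounded in $L^q(0,T;H)$, because $J(y_n,u_n)$ is bounded.
\item Under (iv)(b), take $u=u_n$ and $F=f+Pv_n+g_n$.
\end{itemize}
By \eqref{Wconv} and \eqref{gb}, the bound $M$ is independent of $n$ in both cases. The lemma continues $z$ to $[c,b]$ with $z(b)=0$, and we put $z=0$ on $[b,T]$. Then $z\in\mathcal Z$, and $z,v,w$ are bounded independently of $n$ and $G$. Identity \eqref{adjn} becomes
\[
\int_a^c\ip{p_n}G\,dt=-\int_c^b\big(\ip{p_n}v+\ip{\chi p_n}w\big)\,dt-\int_a^b\ip{\ell_n+\mu_n}z\,dt.
\]
The right-hand side is bounded by \eqref{L1b} and, under (iv)(b), by \eqref{L2b}.

We have shown that $p_n$ is bounded in $L^2_{\rm loc}(\R;H)$. Now return to \eqref{loc} with $G\in L^2(a,b;E)$, and use \eqref{L1b} and \eqref{lin} with $Y=E$. This bounds $p_n$ in $L^\infty(E')$ on each compact subinterval of $\R$, for large $n$.

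\medskip\noindent\emph{Step 4: passage to the limit.} By a diagonal argument,
\[
p_n\rightharpoonup p\ \text{ in }L^2_{\rm loc}(\R;H),\qquad\mu_n\,dt\overset*\rightharpoonup\omega\ \text{ in }M([0,T];E').
\]
The limit $p$ belongs to $L^\infty_{\rm loc}(\R;E')$. Since $\Sigma$ is null, \eqref{L1b} gives $\|p\|_{L^1(Q_\Oo)}\le\Lambda+1$.

For $z\in\mathcal Z$, \eqref{Wconv} and \eqref{B} show that $L_nz\to L_{y^*}z$ in $L^2(0,T;H)$. So \eqref{adjn} gives \eqref{adj}.

On each $[a,b]\subset\R$, the graph of the subdifferential of $u\mapsto\int_a^bh(u)\,dt$ is closed under strong convergence of $u$ and weak convergence of the subgradient. So \eqref{maxn} gives \eqref{max} almost everywhere in $\R$, and hence almost everywhere in $(0,T)$.

Finally, $\int_0^T\theta\ip{\mu_n}{y_n-x}\,dt\ge0$ by \eqref{mu}, and $\theta y_n\to\theta y^*$ in $C([0,T];E)$ by \eqref{Wconv}. This proves \eqref{comp}.
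\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
We keep the sequence used above.

(a) Take $\psi\in C_c^\infty(\R\cap(0,T))$ with $\int_0^T\psi\,dt=0$, and set
\[
\theta(t)=\int_0^t\psi,\qquad\tau_s(t)=t+s\theta(t).
\]
Near each singular time, $\tau_s$ is a translation. For large $n$ and small $|s|$, Lemma \ref{L1}(b) applies to $y_n$ by Step 2. Since $f$ is independent of time, it shows that
\[
\big(y_n\circ\tau_s,\ u_n\circ\tau_s,\ v_n\circ\tau_s,\ g_n\circ\tau_s+s\psi\,y_n'\circ\tau_s,\ \ve_n\big)\in\mathscr P.
\]
In the cost of this element, take $\tau_s(t)$ as the variable of integration. Then $s$ enters only through smooth scalar factors and through $y_d\circ\tau_s^{-1}$ and $\hat x_n\circ\tau_s^{-1}$. The cost is therefore differentiable at $s=0$, where its derivative must vanish. With $x_n=(y_n,u_n)$, this gives
\[
\int_0^T\psi\big(\ip{p_n}{y_n'}-\mathcal L_n\big)\,dt+\int_0^T\theta\Big(\ip{\Cc y_n-y_d}{y_d'}+\kappa_n\ip{x_n-\hat x_n}{\hat x_n'}_{V\times U}\Big)\,dt=0,
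\]
where
\[
\mathcal L_n=\tfrac12|\Cc y_n-y_d|^2+h(u_n)+\tfrac{\kappa_n}2\|x_n-\hat x_n\|_{V\times U}^2+\tfrac{N_n}2\big(|g_n|^2+(d(y_n)-\ve_n)_+^2\big).
\]
By \eqref{hat} and \eqref{conv}, the terms displayed with a factor $\kappa_n$ or $N_n$ tend to zero. On $\supp\psi$, we have $y_n'\to(y^*)'$ strongly and $p_n\rightharpoonup p$ weakly in $L^2(H)$. By \eqref{max} and \eqref{maxn},
\[
|h(u_n)-h(u^*)|\le\big(|D^*p|_U+|D^*p_n|_U+|u_n-\hat u_n|_U\big)\,|u_n-u^*|_U,
\]
so $h(u_n)\to h(u^*)$ in $L^1(\supp\psi)$. Finally, \eqref{max} gives $\mathcal H=\ip p{(y^*)'}-h(u^*)-\frac12|\Cc y^*-y_d|^2$. Passing to the limit and integrating by parts, we obtain
\[
\int_0^T\psi(t)\Big(\mathcal H(t)-\int_0^t\ip{\Cc y^*-y_d}{y_d'}\,ds\Big)dt=0.
\]
Only the total integral of $\psi$ was required to vanish, not its integral over each component of $\R$. Hence the expression in parentheses equals one constant almost everywhere in $\R$.

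(b) Since $\Sigma$ is null, \eqref{L2b} implies that $\chi p_n\rightharpoonup\chi p$ in $L^2(Q)^3$. For $z$ as in the statement,
\[
\ip{p_n}{L_nz}=\int_{\{|\chi|\ge c\}}p_n\cdot\big(z_t-\nu\Delta z+(y_n\cdot\nabla)z+(z\cdot\nabla)y_n\big)\,dx.
\]
By \eqref{B} and \eqref{conv}, the expression in parentheses converges strongly in $L^2(Q)^3$. So we can pass to the limit in \eqref{adjn} on all of $(0,T)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T4}]
(a) Let $\mathcal S(F)\in W(0,T)$ be the strong solution of \eqref{NS}. By (F4), the map $\mathcal S$ is defined and smooth near $F^*=f+Du^*$, and
\[
\tilde z=y^*+\mathcal S'(F^*)D(\tilde u-u^*).
\]
Let $\mathbb B$ be the closed unit ball of $E$. By compactness there is $r_0>0$ such that $\tilde z(t)+2r_0\mathbb B\subset K$ for all $t$.

Let $\delta$ be small and $0<\ve\le\delta$. Let $(y,u,v)$ be $\ve$-admissible, of finite cost, and within distance $\delta$ of $x^*$. Put $F=f+Du+Pv$, so that $y=\mathcal S(F)$ by (F2). The function $z=y+\mathcal S'(F)D(\tilde u-u)$ is close to $\tilde z$ in $W(0,T)$, so $z(t)+r_0\mathbb B\subset K$ for all $t$.

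For small $s>0$ put $u_s=(1-s)u+s\tilde u$ and $y_s=\mathcal S(f+Du_s)$. By Taylor's formula,
\[
y_s=(1-s)y+sz+O(\ve+s^2)\quad\text{in }W(0,T).
\]
Since $d(y(t))\le\ve$, it follows that $y_s(t)\in(1-s)K+sz(t)+C_1(\ve+s^2)\mathbb B$. Choose $s=2C_1\ve/r_0$. For small $\delta$ we then have $C_1(\ve+s^2)\le sr_0$, so $(y_s,u_s)$ is admissible. As $h$ is convex and bounded below,
\[
J^*\le J(y_s,u_s)\le J(y,u)+C\ve.
\]

(b) Let $\Phi(r,\rho)\in[0,\infty]$ be the infimum in $(\mathbf P)$. It is nonincreasing in each variable. The compactness argument of Theorem \ref{T1} shows that it is lower semicontinuous. So the set of points at which $\Phi$ is finite and
\[
\limsup_{k\to\infty}k\big(\Phi(r,\rho)-\Phi(r+\tfrac1k,\rho+\tfrac1k)\big)=\infty
\]
is a Borel set. A finite monotone function has a finite derivative almost everywhere, so this set meets every line of direction $(1,1)$ in a null set. By Fubini's theorem it is null.

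Take $(r,\rho)$ outside this set, with $\Phi(r,\rho)<\infty$. By monotonicity, $\Phi(r+s,\rho+s)\ge\Phi(r,\rho)-Cs$ for all small $s>0$. Let $(y,u,v)$ be $\ve$-admissible, of finite cost, and near an optimal pair. Put $u_1=u+v/\chi$, where the quotient is zero outside $\Oo$. Then $Du_1=Du+Pv$, and $(y,u_1)$ satisfies the constraints at the levels $(r+C_2\ve,\rho+C_2\ve)$ for a fixed $C_2$. Convexity and the growth bound give $|h_0(u_1)-h_0(u)|\le C\ve(1+|u|)$. Therefore
\[
J(y,u)\ge\Phi(r+C_2\ve,\rho+C_2\ve)-C\ve\ge\Phi(r,\rho)-\Lambda\ve.
\]

(c) Repeat the argument of (b) with $\Phi$ a function of $\rho$ alone. If $K=E$, the pair $(y,u_1)$ is itself admissible.
\end{proof}

For unconstrained controls, a pointwise condition on $K$ can replace calmness.

\begin{corollary}\label{C1}
Assume {\rm(i)--(iii)}, and {\rm(iv)} with alternative {\rm(b)}. Let $(y^*,u^*)$ be optimal. Suppose that for every $t\in\R\setminus\{0\}$ there is a solenoidal field $\phi\in C_c^\infty(\{x\in\Omega:\chi(x)\ne0\})^3$ with
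\begin{equation}\label{inw}
y^*(t)+\phi\in\operatorname{int}_EK.
\end{equation}
Then \eqref{max}--\eqref{comp} and Theorem \ref{T3}{\rm(a)} hold with $\R\setminus\{0\}$ in place of $\R$. Here $p\in L^2_{\rm loc}(H)\cap L^\infty_{\rm loc}(E')$ on that set, and $\omega$ has locally finite variation on it.
\end{corollary}

\begin{proof}
Use the approximating problems with $\ve=0$, $v=0$ and $\delta=1$. Lemma \ref{L2} then needs only optimality. In Step 1 we lose only \eqref{L1b}, and the assertions to be proved use this bound only on compact subsets of $\R\setminus\{0\}$.

Choose $\Oo\Subset\{\chi\ne0\}$. Then \eqref{L2b} bounds $p_n$ in $L^1(Q_\Oo)$. Given $t_0\in\R\setminus\{0\}$, take $\phi$ as in \eqref{inw}. By \eqref{Wconv} there is $r_0>0$ such that $y_n(t)+\phi+r_0\mathbb B\subset K$ for $t$ in a neighbourhood of $t_0$ and for large $n$. On this neighbourhood \eqref{mu} gives $r_0\|\mu_n\|_{E'}\le-\ip{\mu_n}\phi$.

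Let $\theta\ge0$ be smooth and supported in that neighbourhood, with $\theta(0)=0$ and $\theta=1$ near $t_0$. Testing \eqref{adjn} with $\theta\phi$, we get
\[
r_0\int_0^T\theta\|\mu_n\|_{E'}dt\le\int_0^T\big(\ip{p_n}{L_n(\theta\phi)}+\ip{\ell_n}{\theta\phi}\big)\,dt\le C.
\]
The last inequality follows from \eqref{L2b}, as in the proof of Theorem \ref{T3}(b). This is the local bound that was missing.
\end{proof}

\section{Examples}

In these examples $T$ is arbitrary, $f\in L^q(0,T;H)$ with $q>4$, $U=L^2(\Omega)^3$ and $\alpha>0$. We consider any optimal pair.

\begin{example}[Kinetic energy]
Let $E=H$, $K=\{|y|\le\rho\}$ and $Du=P(1_\Oo u)$. Let $h(u)=\frac\alpha2|u|^2$ if $|u(x)|\le r$ a.e., and $h(u)=+\infty$ otherwise. By Theorem \ref{T4}(b), Theorem \ref{T2} applies for almost all $r,\rho>0$. Condition \eqref{max} says that $u^*(x,t)$ is the projection of $1_\Oo(x)p(x,t)/\alpha$ onto the ball of radius $r$ in $\mathbb R^3$.

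Here the measure constructed above can be described at singular times as well. There is a finite measure $m\ge0$ on $[0,T]$ such that
\[
d\omega=y^*(t)\,dm(t),\qquad\lim_{s\uparrow t,\ s\in\R}|y^*(s)|=\rho\quad\text{for every }t\in\supp m\setminus\{0\}.
\]
Indeed, $\mu_n=m_ny_n$, where $m_n\ge0$ vanishes on $\{|y_n|\le\rho\}$. By \eqref{L1b}, $\int_0^Tm_n\,dt\le(\Lambda+1)/\rho$. Let $m$ be a weak-$*$ limit of $m_n\,dt$. The convergence $y_n\to y^*$ in $C_w([0,T];H)$ gives the first formula.

For the second, \eqref{EI} gives $|y_n(t')|^2\le|y_n(s)|^2+C(t'-s)^{1/2}$ for $s\in\R$, $t'\ge s$ and large $n$. Suppose that the lower limit of $|y^*(s)|$ as $s\uparrow t$ in $\R$ is less than $\rho$. Choose $s$ close to $t$ along a sequence realizing it, and use \eqref{Wconv}. Then $|y_n|<\rho$ on a fixed neighbourhood of $t$ for large $n$, so $t\notin\supp m$.
\end{example}

\begin{example}[Local enstrophy]
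Let $\Omega_1\subset\Omega$ be open, and take
\[
E=V,\qquad K=\{y\in V:\|\curl y\|_{L^2(\Omega_1)}\le\rho\}.
\]
With the controls of Example 1, Theorem \ref{T2} again applies for almost all $r,\rho>0$. The sets $\Omega_1$ and $\Oo$ need not meet.

Now let $h(u)=\frac\alpha2|u|^2$ and $Du=P(\chi u)$, with $\chi\in C_c^\infty(\Omega)\setminus\{0\}$ and $\Omega_1\Subset\{\chi\ne0\}$. Then Corollary \ref{C1} applies for \emph{every} $\rho>0$. To check \eqref{inw}, extend $y^*(t)$ by zero and write it as $\curl\Psi$ with $\Psi\in H^2_{\rm loc}(\mathbb R^3)^3$. Take $\zeta\in C_c^\infty(\{\chi\ne0\})$ equal to one near $\overline{\Omega_1}$. A sufficiently fine mollification of $-\curl(\zeta\Psi)$ serves as $\phi$.
\end{example}

\begin{example}[Tracking with a localized control]
Let $K=E=H$, $h(u)=\frac\alpha2|u|^2$ and $Du=P(\chi u)$, with any nonzero $\chi\in C_c^\infty(\Omega)$. Choose $\Oo\Subset\{\chi\ne0\}$. By Theorem \ref{T4}(c), every optimal pair is calm. All the $\mu_n$ vanish, so $\omega=0$. Hence every optimal Leray--Hopf pair satisfies
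\[
u^*=\chi p/\alpha\ \text{ a.e. in }Q,\qquad p'=\nu Ap+B'(y^*)^*p+\Cc^*(\Cc y^*-y_d).
\]
The equation holds on $\Omega\times\R$. It also holds, against solenoidal test fields, on all of $\{\chi\ne0\}\times(0,T)$, singular times included.
\end{example}

\end{document}
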